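# Layer Peeling Fails at Every Depth for Adversarial Rademacher Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adding a unit-norm layer to a class of ReLU networks at most doubles its Rademacher complexity, on every dataset. Xiao et al. (2026) observed that the proof of this layer-peeling inequality breaks down for adversarial Rademacher complexity (ARC), and bounded ARC by covering the weights instead. We show that the inequality itself is false, by a polynomial factor, at every depth. For each $l$ we construct $n$ points on which networks of depth at most $l$ and arbitrary width have ARC $\tilde O(n^{-1/2})$, while networks of depth $l+1$ have ARC at least $n^{-1/2+\eta_l}$ with $\eta_l>0$. This holds under both the Frobenius norm and the $(1,\infty)$-norm. One extra layer can therefore raise the worst-case robust generalization gap from $o(1)$ to a constant. For the $(1,\infty)$-norm we also prove a converse: given spare input coordinates, peeling beyond depth two holds with a constant proportional to the ratio of the data radius to the attack radius.

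**Keywords:** Rademacher Complexity, Adversarial Robustness, Lower Bounds, Depth Separation

## 1 Introduction

Adversarially trained networks are often far more robust on their training data than on test data. Khim and Loh (2018) and Yin et al. (2019) bounded this gap by the Rademacher complexity of the class $\tilde{\mathcal F}$ of worst-case margins
$$\tilde f(x,y)=\min_{\|\delta\|_p\le\epsilon}y\,f(x+\delta),\qquad f\in\mathcal F .$$
This quantity is the adversarial Rademacher complexity (ARC).

Without an adversary, depth is handled by induction. If $\mathcal F_l$ denotes the depth-$l$ ReLU networks with layer norms at most one, then on every dataset $\mathcal S$,
$$\mathcal R_{\mathcal S}(\mathcal F_{l+1})\le 2\,\mathcal R_{\mathcal S}(\mathcal F_l).\tag{1}$$
Xiao et al. (2026, Section 4 and Appendix B.3) identify the loss of this recursion as the main obstacle to bounding ARC. The optimal attack on a network differs from the optimal attacks on its subnetworks, so the induction does not close. Their argument rules out the usual proof and leaves a question open:

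> *Does ARC satisfy a layer-peeling inequality, at least from some depth on?*

Existing results on the ARC of deep networks are of two types, and neither answers it.

**Type 1: Upper Bounds by Covering.** For width $h$, inputs of norm at most $B$ and unit layer norms, Xiao et al. (2026) prove the bound $O\big((B+\epsilon)h\sqrt{l\log l/n}\big)$. Mustafa et al. (2022) cover the perturbation set, and Xiao et al. (2024) use entrywise $\ell_1$ norms of the weights. These bounds do not relate one depth to the next.

**Type 2: Lower Bounds by Linear Classes.** Yin et al. (2019) and Xiao et al. (2026) embed linear predictors in a network. The latter obtain $\Omega\big((B+\epsilon)/\sqrt n\big)$. Such bounds do not distinguish depths.

A separation needs a dataset on which attacks add almost no complexity at depth $l$, whatever the width, and add a great deal at depth $l+1$. We hide an index behind an offset that takes $l$ layers to compute. Once the offset is removed, the adversary can use the index to look up an arbitrary sign.

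**Main Result.** For every $l\ge1$ there are arbitrarily large datasets with
$$\mathcal R_{\mathcal S}(\tilde{\mathcal F}_j)=O\Big(\frac{\log^{3/2}n}{\sqrt n}\Big)\ \text{ for all }j\le l,\qquad \mathcal R_{\mathcal S}(\tilde{\mathcal F}_{l+1})\ge\frac{n^{\eta_l}}{\sqrt n}.$$
For the $(1,\infty)$-norm, $\eta_l=1/(7l+7)$. Thus no adversarial analogue of (1) is available to improve the bound of Xiao et al., even with a depth-dependent constant, logarithmic losses and all smaller depths on the right-hand side. We also find one dataset on which each of any prescribed number of layers causes a polynomial jump.

## 2 Related Work

**Rademacher Complexity.** Layer peeling goes back to Bartlett and Mendelson (2002) and Neyshabur et al. (2015), and was sharpened by Golowich et al. (2018). Awasthi et al. (2020) bound ARC for linear and two-layer classes. Montasser et al. (2019) show, for abstract classes, that the robust loss can have much larger capacity than the standard loss.

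**Depth Separation.** Ongie et al. (2020) and Parkinson et al. (2024) separate norm-bounded networks of depths two and three. Nakhleh and Nowak (2026) discuss whether such classes keep growing with depth, and Safran (2026) proves a depth hierarchy in terms of network size. Without norm constraints, two hidden layers represent every ReLU network (Brunck et al., 2026). Separating expressive power does not by itself separate Rademacher complexities, as (1) shows. To our knowledge, no earlier work separates the ARC of consecutive depths in general.

**Borrowed Ideas.** Lemma 3 uses the decoding of polynomials along lines (Beaver and Feigenbaum, 1990) and the checking of a computation on an encoded input (Babai et al., 1991). Storing many bits in a short vector and reading them with a Lipschitz function underlies lower bounds of Feldman (2016) and Magen and Shamir (2023). Theorem 3 treats activations as penalized free variables, as in Carreira-Perpiñán and Wang (2014).

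## 3 Preliminaries

**Function Class.** Let $\rho(t)=\max\{t,0\}$ and
$$\mathcal F_l=\{x\mapsto W_l\,\rho(W_{l-1}\cdots\rho(W_1x)\cdots):\ \|W_j\|\le1\},$$
with scalar output and arbitrary finite hidden widths. Norm bounds $M_j$ would multiply every complexity by $\prod_jM_j$. We consider the two norms of Xiao et al. (2026):

- **Setting (F):** the Frobenius norm, with $p=2$.
- **Setting (I):** the $(1,\infty)$-norm, that is, the largest $\ell_1$ norm of a row, with $p=\infty$.

We say that $f$ has *depth-$j$ cost* $R$ if $f\in R\,\mathcal F_j$.

**Complexities.** For $V\subset\mathbb R^n$ let $\mathcal R(V)=\mathbb E_\sigma\sup_{v\in V}\frac1n\sum_i\sigma_iv_i$, where the $\sigma_i$ are independent uniform signs. For a dataset $\mathcal S$, the notation $\mathcal R_{\mathcal S}$ applies this to the values of a class on $\mathcal S$, and $B=\max_i\|x_i\|_p$. Our constructions use the label $y=1$ throughout, so we write $\tilde f(x)$.

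To *pad* a dataset is to append zero coordinates, which the adversary may perturb. Implicit constants depend only on the depth, and $\operatorname{avg}$ denotes a uniform average.

## 4 Main Challenges in Separating Depths

There are two difficulties. First, the adversary can stand in for missing layers by writing hidden activations into the input (Theorem 3). The upper bound at depth $l$ must withstand this. Second, the standard complexity at depth $l+1$ is $\tilde O(n^{-1/2})$, so the entire gain at that depth must come from the attack.

### 4.1 Hiding an Index Behind an Offset

Suppose one coordinate holds $t+\tau b$, where $b$ is a bit, $t$ is uniform on $[0,a]$, and $\epsilon\le\tau\ll a$. A neuron $\rho(t+\tau b+\delta-\theta)$ is affine in $(b,\delta)$ unless $\theta$ is within $2\tau$ of $t$. When it is affine, the best attack does not depend on $b$. To couple the attack with $b$, a network must therefore compute $t$ before its last nonlinearity. We choose offsets for which this takes $l$ layers.

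**Parameters.** Fix $l$, and let $k$ be a sufficiently large power of $2^{1200}$. Put $(q,K)=(1,k)$ in setting (I) and $(q,K)=(6l+1,k^{1/6})$ in setting (F). With $T_0=1$, define
$$k_j=k^{q^{l-j}},\qquad T_j=k_1\cdots k_j,\qquad T=T_l,\qquad a_j=T_{j-1}^{-q/2},\qquad a=a_{l+1},$$
$$\tau=ak^{-1/3},\qquad n=kT^q=k^{1+q+\dots+q^l},\qquad A=n/K,\qquad m=\log_2K.$$
Choose a prime $P$ with $200K^{1/200}<P\le400K^{1/200}$, and set
$$N=P^{200},\qquad\epsilon=\tau/P^2 .$$
Then $K\le N=O(K)$. In setting (I), $A=T$. In setting (F), $A=K/\tau^2$ is a multiple of $T$. Since $k_j=k\,(T/T_j)^{q-1}$,
$$a_{j+1}\sqrt{T_{j-1}/T}=ak^{-1/2}=\tau k^{-1/6}=n^{-1/2}\qquad(1\le j\le l).\tag{2}$$
Write $\Delta=n^{-1/2}\log^{3/2}n$.

**The Tree.** A *leaf* is a tuple $c\in[k_1]\times\dots\times[k_l]$. Let $\Psi_j$ be a list of $k_j^4$ vectors in $\{\pm1\}^{k_j}$ whose coordinates are unbiased and 4-wise independent under a uniform choice from the list. For example, evaluate all polynomials of degree at most three over $\mathbb F_{k_j}$ and keep one bit of each value.

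The input space has the following blocks:

- one constant coordinate;
- tree blocks indexed by $\Psi_1,\dots,\Psi_l$;
- an offset block $\mathbb R^m$;
- a free block $\mathbb R^{m(N+1)}$, which is zero on the data;
- in setting (F) only, an address block $\mathbb R^A$.

Let $u_c$ have constant coordinate $1$, have $j$-th tree block $a_jk_j^{-4/p}(\psi(c_j))_{\psi\in\Psi_j}$, and be zero elsewhere. Its $j$-th tree block has $\ell_p$ norm $a_j$.

**Lemma 1 (Interpolation on the Tree).** *Let $1\le j\le l$ and $\varphi:[k_1]\times\dots\times[k_j]\to[-1,1]$. There is a network $G$ of depth-$j$ cost $O(1)$ and width $n^{O(1)}$, reading only the tree blocks, such that for every leaf $c$,*
$$|G(u_c)-a_{j+1}\varphi(c_1,\dots,c_j)|\le a_{j+1}/k .$$

So depth $l$ can subtract arbitrary offsets of size $a$. The next lemma says that smaller depths cannot. For $b\in\{0,1\}^m$, let $v_b$ equal $\tau b$ on the offset block and zero elsewhere. Let $\operatorname{cl}$ denote clipping to $[-4m\tau,4m\tau]$.

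**Lemma 2 (Hidden Index).** *There are vectors $t_c\in[0,a]^m$ in the offset block such that, with $z_c=u_c+t_c$, uniformly over $g\in\mathcal F_j$ and $j\le l-1$,*
$$\operatorname{avg}_{c,b}\big|\operatorname{cl}g(z_c+v_b)-\operatorname{cl}g(z_c)\big|=O(\Delta).$$

**The Dataset.** Assign a leaf $c(i)$ to each $i\in[A]$, using all leaves equally often. In setting (F), let $e_i$ be the $i$-th basis vector of the address block. In setting (I), let $e_i=0$. The dataset consists of the $n$ points
$$x_{i,b}=z_{c(i)}+e_i+v_b,\qquad i\in[A],\ b\in\{0,1\}^m.\tag{3}$$
It has $B=1$ in setting (I) and $1\le B\le2$ in setting (F). In both, $n^{-1/2}\le\epsilon\le1$.

### 4.2 Reading the Index with the Adversary

We store $K$ bits for each $i$ and must return the bit indexed by $b$. The adversary will write down the steps of this lookup, and the network will only check them. The cost of checking, $O(P^2)$, is a very small power of $K$. Write $\|\xi\|_{\rm av}=\|\xi\|_1/N$.

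**Lemma 3 (Selection).** *There are a map $\operatorname{Enc}$ from bit strings $s=(s_b)_{b\in\{0,1\}^m}$ to $[0,1)^N$ and a function $\Phi(\xi,\beta,\pi)$ on $\mathbb R^N\times\mathbb R^m\times\mathbb R^{mN}$ with the following properties.*

*(a) $\Phi=\sum_\iota\lambda_\iota\rho(L_\iota)$, with $K^{O(1)}$ terms and $\sum_\iota|\lambda_\iota|=O(P^2)$. Each $L_\iota$ is affine, and its coefficients, including the constant term, have $\ell_1$ norm at most one.*

*(b) $|\Phi(\xi,\beta,\pi)-\Phi(\xi',\beta',\pi)|\le8P\big(\|\xi-\xi'\|_{\rm av}+\|\beta-\beta'\|_1\big)$.*

*(c) Suppose $\xi\in[-1,1]^N$ and $\xi\equiv\operatorname{Enc}(s)\pmod1$. Then $\min_\pi\Phi(\xi,b,\pi)$ is at least $1/6$ if $s_b=1$, and equals $-1/6$ if $s_b=0$. The minimum is attained in $[-1,1]^{mN}$.*

## 5 Depth Hierarchy for Adversarial Rademacher Complexity

### 5.1 Failure of Layer Peeling

**Theorem 1 (Depth Hierarchy).** *Let $l\ge1$. Put $\eta_l=1/(7l+7)$ in setting (I) and $\eta_l=(6l+1)^{-l}/36$ in setting (F), and let $\gamma=n^{-1/2+\eta_l}$. The dataset (3), with any amount of padding, has the following properties.*

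*(i) $\mathcal R_{\mathcal S}(\tilde{\mathcal F}_j)=O(n^{-1/2}\log^{3/2}n)$ for all $j\le l$.*

*(ii) For every choice of signs $(\sigma_{i,b})$, some $f\in\mathcal F_{l+1}$ with hidden widths $n^{O(1)}$ satisfies $\sigma_{i,b}\,\tilde f(x_{i,b})\ge\gamma$ for all $i,b$. In particular, $\mathcal R_{\mathcal S}(\tilde{\mathcal F}_{l+1})\ge\gamma$.*

The proof has three steps.

- By Lemma 2, up to depth $l$ the effect of the attack is nearly independent of $b$.
- By Lemma 1, a subnetwork of depth $l$ recovers $b$.
- One more layer forces the adversary to use this $b$ in the lookup of Lemma 3.

Full proofs are in Appendix A. It also extends setting (F) to $\ell_p$ attacks for every $p\ge2$.

**Comparison with Covering Recursions.** Xiao et al. (2026) also discuss recursions for covering numbers, and the same jump occurs there. For $j\le l$, part (i) and Sudakov's inequality give $\zeta^2\log\mathcal N(\tilde{\mathcal F}_j,\zeta)=O(\log^4n)$ at every scale $\zeta$ of the empirical $L_2$ metric. Part (ii) gives $e^{\Omega(n)}$ functions at mutual distance at least $\gamma$. So at depth $l+1$ the same quantity is $\Omega(n^{2\eta_l})$ for $\zeta=\gamma/3$.

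**Theorem 2 (All Layers at Once).** *In both settings, for every $L$ there are $\eta>0$ and arbitrarily large datasets, each with one attack radius, such that*
$$\mathcal R_{\mathcal S}(\tilde{\mathcal F}_{l+1})\ge|\mathcal S|^{\eta}\,\mathcal R_{\mathcal S}(\tilde{\mathcal F}_l)>0\qquad\text{for all }l=1,\dots,L .$$

### 5.2 What Remains of Layer Peeling

Our examples use a small attack radius. In setting (I), beyond depth two, this is necessary for any example that survives padding. Let $\mathcal R^+_{\mathcal S}$ be the supremum of the complexity over all paddings of $\mathcal S$. Let $\Gamma_l(t)$ be the smallest constant such that
$$\mathcal R^+_{\mathcal S}(\tilde{\mathcal F}_{l+1})\le\Gamma_l(t)\,\mathcal R^+_{\mathcal S}(\tilde{\mathcal F}_l)\qquad\text{whenever }B/\epsilon\le t .$$

**Theorem 3 (Peeling Constant).** *In setting (I), every dataset with labels in $\{\pm1\}$ and every $\epsilon>0$ satisfy*
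$$\mathcal R^+_{\mathcal S}(\tilde{\mathcal F}_l)\le14\,l\,(1+B/\epsilon)\,\mathcal R^+_{\mathcal S}(\tilde{\mathcal F}_2).$$
*For every fixed $l\ge2$, as $t\to\infty$,*
$$\Omega\big(t^{1/(4l+4)}\big)\le\Gamma_l(t)\le O(t).$$

Thus the constant $2$ in (1) must be replaced by a power of $B/\epsilon$, and the first power suffices.

### 5.3 Robust Generalization Gap

**Corollary 1.** *Draw $n$ independent samples uniformly from (3), and use the ramp loss with the margin $\gamma$ of Theorem 1. The expected supremum of the robust generalization gap is $O(n^{-\eta_l}\log^{5/2}n)$ over $\mathcal F_l$, and at least $1/4$ over $\mathcal F_{l+1}$. The expected supremum of the standard gap over $\mathcal F_{l+1}$ is $O(n^{-\eta_l}\sqrt{\log n})$.*

## 6 Conclusion

**Limitation.** The datasets are worst-case, the constants are large, and $\epsilon/B$ tends to zero polynomially in $n$. We do not claim that the exponents are optimal. Corollary 1 concerns the worst network in the class, which a training algorithm may avoid. We leave open whether deep Frobenius classes admit peeling when $\epsilon/B$ is fixed.

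The obstacle described by Xiao et al. (2026) belongs to ARC itself. On a given dataset, ARC can stay within logarithmic factors of the standard rate for any prescribed number of layers, and then grow polynomially at the next.

## Appendix A. Proofs of Technical Results

### A.1 Standard Facts

**(N1)** Every $f\in\mathcal F_j$ is 1-Lipschitz in $\ell_p$ and vanishes at $0$. Moreover, $|f(x+e_i)-f(x)|\le\mu_i$ for all $x$, where $\sum_i\mu_i^2\le1$. Take $\mu_i=\|W_1e_i\|_2$ in setting (F) and $\mu_i=0$ in setting (I).

**(N2)** For $j\ge2$, every $f\in\mathcal F_j$ has the form $\sum\lambda_\iota\rho(g_\iota)$ with $g_\iota\in\mathcal F_{j-1}$ and $\sum|\lambda_\iota|\le1$. In setting (F), normalize the rows of $W_{j-1}$ and apply Cauchy–Schwarz.

**(N3)** If $f$ has depth-$j$ cost $R$, then $\rho(f)$, $f$ and $|f|$ have depth-$(j+1)$ cost $2R$.

**(N4)** The class $\mathcal F_j$ is convex in setting (I), and in setting (F) for $j\le2$. In setting (F) with $j\ge2$, an average of $D$ members of $\mathcal F_j$ has cost $D^{j/2-1}$. To see this, place the networks in parallel. For convexity in setting (F) at $j=2$, split each coefficient as $\sqrt\lambda\cdot\sqrt\lambda$ between the layers.

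We also use the following facts about $\mathcal R$; for (R1), (R2) and linear classes, see Shalev-Shwartz and Ben-David (2014, Chapter 26).

**(R1)** $\mathcal R$ is subadditive under sums of sets, and $\mathcal R(-V)=\mathcal R(V)$. If $0\in V$, passing to the absolutely convex hull at most doubles it. Deleting coordinates cannot increase the unnormalized complexity $n\mathcal R$.

**(R2)** Applying a 1-Lipschitz function to each coordinate does not increase $\mathcal R$, even if the functions differ. Together with Jensen's inequality, this gives, for independent symmetric $X_i$,
$$\min_i\mathbb E|X_i|\cdot n\mathcal R(V)\le\mathbb E\sup_{v\in V}\sum_iX_iv_i\le\mathbb E\max_i|X_i|\cdot n\mathcal R(V).\tag{4}$$

**(R3)** If $V_1,\dots,V_D\subset[-R,R]^T$, then $\mathcal R(\bigcup_\iota V_\iota)\le\max_\iota\mathcal R(V_\iota)+R\sqrt{2\log D/T}$. Indeed, by bounded differences each of the $D$ suprema is subgaussian with variance proxy $R^2/T$.

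**(R4)** On $n$ points of norm at most $R$, supported on a common set of $d$ coordinates, $\mathcal F_j$ has complexity $O\big(R\sqrt{\log(2d)/n}\big)$. This is the linear bound combined with (1).

### A.2 Proof of Lemma 1

Let $\psi$ be uniform on $\Psi_j$, let $w\in\mathbb R^{k_j}$, and put $X=\langle w,\psi\rangle$. By 4-wise independence, $\mathbb EX^2=\|w\|_2^2$ and $\mathbb EX^4\le3\|w\|_2^4$. Hölder's inequality gives
$$\mathbb E|X|\ge\|w\|_2/\sqrt3\ge\|w\|_1/\sqrt{3k_j}.$$
The left side is the support function of $\{\operatorname{avg}_\psi\theta_\psi\psi:|\theta_\psi|\le1\}$. This set therefore contains $[-1,1]^{k_j}/\sqrt{3k_j}$.

Every number in $[-1,1]$ is within $k_j^{-2}$ of an average of $k_j^2$ signs. Hence for each $c'=(c_1,\dots,c_{j-1})$ there are signs $\theta_{\psi,r}(c')$, $r\in[k_j^2]$, with
$$\Big|\sqrt{3k_j}\,\operatorname{avg}_{\psi,r}\theta_{\psi,r}(c')\psi(c_j)-\varphi(c',c_j)\Big|\le\frac{\sqrt{3k_j}}{k_j^2}\le\frac1k\quad\text{for all }c_j.\tag{5}$$

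Let $s_\psi$ be $k_j^{4/p}$ times coordinate $\psi$ of the $j$-th tree block, so that $s_\psi(u_c)=a_j\psi(c_j)$. We construct functions with
$$G_{\psi,r}(u_c)=a_j\,\theta_{\psi,r}(c')\,\psi(c_j).$$
For $j=1$, take $\theta_{\psi,r}s_\psi$. For $j\ge2$, apply the lemma inductively to $\theta_{\psi,r}$ and double the result. This gives $g$ of depth-$(j-1)$ cost $O(1)$ such that $g(u_c)$ has sign $\theta_{\psi,r}(c')$ and absolute value at least $a_j$. Then take
$$G_{\psi,r}=\tfrac12\big(|g+s_\psi|-|g-s_\psi|\big).$$
In both cases $G_{\psi,r}$ has depth-$j$ cost $O(k_j^{4/p})$.

Set $G=\sqrt3\,k_j^{(1-q)/2}\operatorname{avg}_{\psi,r}G_{\psi,r}$. Since $a_{j+1}=a_jk_j^{-q/2}$, the error bound follows from (5). In setting (I), the cost is $O(1)$ by convexity. In setting (F), the average has $k_j^6$ terms, so by (N4) it has cost $O(k_j^{3l})$. The prefactor $\sqrt3\,k_j^{-3l}$ cancels this. The hidden widths are $O(T_j^6)$. ∎

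### A.3 Proof of Lemma 2

We first bound a Rademacher average over the $T$ leaves. Let $E$ be the span of the constant, tree and offset blocks. Its dimension is $n^{O(1)}$.

**Lemma 4.** *Let $j\le l-1$, and let $x_c\in E$ satisfy $\|x_c-u_c\|_p\le2ma$ for every leaf $c$. Then $\mathcal R\{(\operatorname{cl}g(x_c))_c:g\in\mathcal F_j\}=O(\Delta)$.*

*Proof.* Let $u_c^{(j)}$ be $u_c$ with the tree blocks beyond the $j$-th set to zero. Put
$$R_j=2ma+\sum_{r=j+1}^{l}a_r=O(ma_{j+1}).$$
Call a family $(x_c)$ in $E$ *$j$-admissible* if $\|x_c-u_c^{(j)}\|_p\le R_j$ for all $c$. Let $w_j$ be the supremum, over such families, of
$$\mathcal R\big\{(g(x_c)-g(u_c^{(j)}))_c:\ g\in\mathcal F_j\big\}.$$

Partition $\mathcal F_j$ into cells by rounding the values $g(u_c^{(j)})$ to multiples of $1/n$. There are at most $T_j$ distinct points $u_c^{(j)}$, each of norm at most $2$. So the logarithm of the number of cells is $O(T_j\log n)$.

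In a cell with rounded values $\theta_c$, the value $g(x_c)$ is within $1/n$ of $\theta_c+g(x_c)-g(u_c^{(j)})$. By (R2), every 1-Lipschitz $\kappa$ and every $j$-admissible family satisfy
$$\mathcal R\{(\kappa(g(x_c)))_c:\ g\text{ in the cell}\}\le w_j+1/n.\tag{6}$$

We show that $w_j=O(\Delta)$. By (R4) and (2), $w_1=O(R_1\sqrt{\log n/T})=O(\Delta)$.

Let $j\ge2$, and let $(x_c)$ be $j$-admissible. Both $(x_c)$ and $(u_c^{(j)})$ are $(j-1)$-admissible. The vectors
$$\big(\rho(g(x_c))-\rho(g(u_c^{(j)}))\big)_c,\qquad g\in\mathcal F_{j-1},$$
have entries bounded by $R_j$. By (6), their complexity on each cell of $\mathcal F_{j-1}$ is at most $2(w_{j-1}+1/n)$. Now (R3), (N2), (R1) and (2) give
$$w_j\le4(w_{j-1}+1/n)+O\Big(R_j\sqrt{T_{j-1}\log n/T}\Big)=4w_{j-1}+O(\Delta).$$

Finally, the family in the statement is $j$-admissible. Apply (6) with $\kappa=\operatorname{cl}$, and then (R3). Its complexity is at most
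$$w_j+1/n+O\big(m\tau\sqrt{T_j\log n/T}\big).$$
This is $O(\Delta)$, because $\tau\le a$ and $T_j/T\le1/k$ for $j\le l-1$. ∎

*Proof of Lemma 2.* Draw the $t_c$ independently and uniformly from $[0,a]^m$. Fix $j\le l-1$ and $b$, and put
$$X_g(c)=|\operatorname{cl}g(z_c+v_b)-\operatorname{cl}g(z_c)|.$$

*Step 1: the mean for a fixed network.* Restrict $g\in\mathcal F_j$ to a line parallel to a coordinate axis. The result $G$ is piecewise linear and 1-Lipschitz. We claim that the total variation of its slope satisfies $\operatorname{TV}(G')\le2^j-2$.

This holds for $j=1$. A downward jump in the slope of $\rho(G)$ can occur only where $G>0$, and there it is a jump of $G'$. The total of the upward jumps exceeds that of the downward jumps by at most $2$. Hence $\operatorname{TV}(\rho(G)')\le2\operatorname{TV}(G')+2$, and (N2) completes the induction.

Let $H=\operatorname{cl}G$. Then $(H')^2=H'G'$ almost everywhere, so integration by parts gives
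$$\int_0^{2a}(H')^2\le\|H\|_\infty\big(2+\operatorname{TV}(G')\big)\le2^{j+2}m\tau .$$
By Cauchy–Schwarz and (2),
$$\frac1a\int_0^a|H(t+\tau)-H(t)|\,dt\le\frac\tau a\int_0^{2a}|H'|=O\big(\tau\sqrt{m\tau/a}\big)=O\big(\sqrt{m/n}\big).$$
Move from $z_c$ to $z_c+v_b$ one coordinate at a time, conditioning at each step on the other coordinates. This yields $\mathbb EX_g(c)=O(m^{3/2}/\sqrt n)=O(\Delta)$.

*Step 2: all networks at once.* By symmetrization,
$$\mathbb E\sup_g\operatorname{avg}_cX_g(c)\le O(\Delta)+2\,\mathbb E\,\mathcal R\{(X_g(c))_c:g\in\mathcal F_j\}.$$
Remove the absolute value by (R2) and split the difference by (R1). Lemma 4 applies to both $(z_c)$ and $(z_c+v_b)$, so the right side is $O(\Delta)$. Average over $b$ and sum over $j\le l-1$. Some realization of $(t_c)$ does at least as well as the resulting expectation. ∎

### A.4 Proof of Lemma 3

*The code.* Index $\mathbb R^N$ by $\Omega=\mathbb F_P^{200}$. Let $H=K^{1/200}$, which is a power of two. Let $\omega_1,\dots,\omega_m$ be the standard basis vectors of $\Omega$ multiplied by $1,2,4,\dots,H/2$. Then $\omega(b)=\sum_rb_r\omega_r$ maps $\{0,1\}^m$ bijectively onto $\{0,\dots,H-1\}^{200}$.

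Given $s$, let $Q$ be the polynomial over $\mathbb F_P$ of degree less than $H$ in each variable with $Q(\omega(b))=s_b(P-1)/2$. Define $\operatorname{Enc}(s)(\omega)=Q(\omega)/P\bmod1$.

The total degree of $Q$ is at most $200(H-1)\le P-2$. A univariate polynomial of degree at most $P-2$ sums to zero over $\mathbb F_P$. Therefore
$$\sum_{\lambda\in\mathbb F_P\setminus\{0\}}Q(\omega+\lambda\nu)=-Q(\omega)\qquad(\omega,\nu\in\Omega).\tag{7}$$

*The decoder.* Let $\chi(t)=\operatorname{dist}(t,\mathbb Z)$ on $[-P,P]$ and $\chi(t)=0$ elsewhere. Put
$$\operatorname{Dec}(\xi)=\operatorname{avg}_{\nu\in\Omega}\ \chi\Big(\sum_{\lambda\ne0}\xi(\lambda\nu)\Big).$$
Each $\lambda\nu$ is uniform on $\Omega$, so $\operatorname{Dec}$ is $P$-Lipschitz for $\|\cdot\|_{\rm av}$. For $\xi$ as in (c), equation (7) gives
$$\operatorname{Dec}\big(\xi(\cdot+\omega(b))\big)=s_b\,\frac{P-1}{2P}.\tag{8}$$

*The function $\Phi$.* Let $J(t,u)=\rho(t-2u)+\rho(-t-2u)$. Then $J\ge0$, $J(t,0)=|t|$, and $J(t,1)=0$ for $|t|\le2$. Write $\xi^0=\xi$ and $\pi=(\xi^1,\dots,\xi^m)$. Define
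$$\Phi=\operatorname{Dec}(\xi^m)-\tfrac16+P\sum_{r=1}^mD_r,$$
$$D_r=\operatorname{avg}_\omega\Big[J\big(\xi^r(\omega)-\xi^{r-1}(\omega),\,\beta_r\big)+J\big(\xi^r(\omega)-\xi^{r-1}(\omega+\omega_r),\,1-\beta_r\big)\Big].$$

For (a), $\chi$ is a combination of $4P+1$ shifted ReLUs with coefficients at most $2$ in absolute value. Their arguments in $\operatorname{Dec}$ have coefficient norm at most $2P$. So $\operatorname{Dec}$ contributes $O(P^2)$, and the remaining terms contribute $O(Pm)=O(P^2)$.

Part (b) holds because $J$ is 2-Lipschitz in $t$ and 4-Lipschitz in $u$.

For (c), let $\beta=b$. Then $D_r\ge\|\xi^r-\xi^{r-1}(\cdot+b_r\omega_r)\|_{\rm av}$. Shifts preserve this norm, so
$$\sum_rD_r\ge\|\xi^m-\xi(\cdot+\omega(b))\|_{\rm av}.$$
By (8) and the Lipschitz bound on $\operatorname{Dec}$, we get $\Phi\ge s_b\frac{P-1}{2P}-\frac16$. The choice $\xi^r=\xi^{r-1}(\cdot+b_r\omega_r)$ has entries in $[-1,1]$, makes every $D_r$ zero, and attains equality. Finally, $\frac{P-1}{2P}\ge\frac13$. ∎

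### A.5 Proof of Theorem 1

**Part (i).** For a point $x_{i,b}$, abbreviate $z=z_{c(i)}$, $e=e_i$ and $v=v_b$. Define
$$I_g(i,b)=\max_{\|\delta\|_p\le\epsilon}\big|g(z+v+e+\delta)-g(z+e+\delta)-g(z+v)+g(z)\big|.$$
This is a seminorm in $g$ that vanishes on linear functions. We claim that
$$\operatorname{avg}_{i,b}I_f(i,b)=O(\Delta)\qquad\text{uniformly over }f\in\mathcal F_j,\ j\le l.\tag{9}$$

Let $g\in\mathcal F_j$ with $j\le l-1$, and take $\mu_i$ from (N1). Recall that $\|v\|_p\le m\tau$ and $\epsilon\le\tau$. There are three cases.

*Case 1: $\mu_i>\tau$.* The Lipschitz property gives $I_{\rho(g)}\le2m\tau$. This case occurs only in setting (F), for at most a fraction $1/(A\tau^2)=1/K$ of the indices $i$. It contributes at most $2m\tau/K=2m/\sqrt n$ to the average.

*Case 2: $\mu_i\le\tau$ and $|g(z)|>(m+2)\tau$.* For every $\delta$, all four values of $g$ have the sign of $g(z)$. Hence $I_{\rho(g)}\le I_g$.

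*Case 3: $\mu_i\le\tau$ and $|g(z)|\le(m+2)\tau$.* Since $\rho$ is 1-Lipschitz,
$$\begin{aligned}I_{\rho(g)}&\le\max_\delta|g(z+v+e+\delta)-g(z+e+\delta)|+|g(z+v)-g(z)|\\&\le I_g+2|g(z+v)-g(z)|.\end{aligned}$$
Both $g(z)$ and $g(z+v)$ lie in $[-4m\tau,4m\tau]$, so clipping leaves them unchanged.

By Lemma 2, the three cases give $\operatorname{avg}I_{\rho(g)}\le\operatorname{avg}I_g+O(\Delta)$. Induction with (N2) proves (9).

Next use $|\min h_1-\min h_2|\le\max|h_1-h_2|$, which is the intermediate adversarial example lemma of Xiao et al. (2026). Take $h_1(\delta)=f(z+v+e+\delta)-f(z+v)$ and $h_2(\delta)=f(z+e+\delta)-f(z)$. Then, up to an error of at most $I_f(i,b)$, the value $\tilde f(x_{i,b})$ equals
$$f(z+v)+\big[\tilde f(z)-f(z)\big]+\big[\tilde f(z+e)-\tilde f(z)\big].$$
We bound the complexity of each term.

- The first has complexity $O(\sqrt{\log n/n})$ by (R4).
- The second depends only on the leaf and is at most $\epsilon$ in absolute value. Its complexity is at most $\epsilon\sqrt{T/n}\le n^{-1/2}$, since $\epsilon\le a\le T^{-1/2}$.
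- The third depends only on $i$ and is at most $\mu_i(f)$ in absolute value. By Cauchy–Schwarz, its complexity is at most $\frac1n\mathbb E\big(\sum_i(\sum_b\sigma_{i,b})^2\big)^{1/2}\le n^{-1/2}$.

By (9), the error contributes $O(\Delta)$. No step depends on the number of padded coordinates, so (i) follows.

**Part (ii).** Fix the signs and let $s^i_b=(1+\sigma_{i,b})/2$. Put $\alpha=\epsilon\,(m(N+1))^{-1/p}$. Read the free block of $x$, divided by $\alpha$, as $(\beta(x),\pi(x))$. A perturbation of norm at most $\epsilon$ can give these variables any values in $[-1,1]$. Below, $x=x_{i,b}+\delta$ with $\|\delta\|_p\le\epsilon$.

*Step 1: recovering the index.* For $r\in[m]$, apply Lemma 1 with $j=l$ and $\varphi(c)=t_{c,r}/a$ to obtain $G_r$. Let $x_{{\rm off},r}$ be the $r$-th offset coordinate, and set
$$\hat\beta_r(x)=\big(x_{{\rm off},r}-G_r(x)\big)/\tau .$$
This has depth-$l$ cost $O(1/\tau)$, and
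$$|\hat\beta_r(x)-b_r|\le\big(a/k+O(\epsilon)\big)/\tau=O(P^{-2}).\tag{10}$$

*Step 2: storing the table.* We construct vectors $Y_i\in[-1,1]^N$ with $Y_i\equiv\operatorname{Enc}(s^i)\pmod1$, and a map $\xi(x)$, such that
$$\|\xi(x)-Y_i\|_{\rm av}=O(P^{-2}).\tag{11}$$

In setting (I), take $Y_i=\operatorname{Enc}(s^i)$. The map $i\mapsto c(i)$ is a bijection. Apply Lemma 1 with $j=l$ to each coordinate of $Y_i$, and divide by $a$. Each coordinate of $\xi$ then has depth-$l$ cost $O(1/a)$ and error $1/k+O(\epsilon/a)$. This gives (11).

In setting (F), choose the entries of the $N\times A$ matrix $Y=(Y_i)$ independently. If an entry of $\operatorname{Enc}(s^i)$ is $\theta$, use $\theta$ with probability $1-\theta$ and $\theta-1$ otherwise. The entries are centered and bounded by one. So the off-diagonal part of $YY^\top$ has expected squared Frobenius norm at most $N^2A\le A^2$, and the diagonal entries are at most $A$. Some realization therefore has $\|Y\|_{\rm op}^2\le2A$.

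Let $\xi(x)$ be $Y$ applied to the address block of $x$. Since $A/N\le\tau^{-2}$,
$$\|\xi(x)-Y_i\|_{\rm av}\le\epsilon\sqrt{2A/N}\le\sqrt2\,P^{-2}.$$
Each coordinate of $\xi$ is linear, with norm at most $\sqrt A\le1/\alpha$.

*Step 3: the network.* Define
$$F(x)=\Phi\big(\xi(x),\beta(x),\pi(x)\big)+8P\,\|\beta(x)-\hat\beta(x)\|_1 .$$
To avoid biases, multiply the constant terms of the $L_\iota$ by the constant input coordinate. Under attack, this changes the value by $O(P^2\epsilon)=o(1)$.

In setting (I), all arguments of $\Phi$ have depth-$l$ cost $O(1/\alpha)$. In setting (F), they are linear with norm $O(1/\alpha)$, so the first term of $F$ is a two-layer network. In either case, Lemma 3(a), (N3) and (N4) give that term depth-$(l+1)$ cost $O(P^2/\alpha)$. The second term has cost $O(Pm^{l+1}/\alpha)=O(P^2/\alpha)$. Hence $F$ has cost $O(P^2/\alpha)$, and its hidden widths are $n^{O(1)}$.

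Suppose $\sigma_{i,b}=1$. By Lemma 3(b), the second term of $F$ pays for replacing $\beta(x)$ by $\hat\beta(x)$. Then (10), (11) and Lemma 3(c) give, for every $\delta$,
$$F(x)\ge\Phi(Y_i,b,\pi(x))-O(m/P)-o(1)\ge\tfrac16-o(1).$$
Suppose $\sigma_{i,b}=-1$. Let $\delta$ write $b$ and the minimizer from Lemma 3(c) into the free block. The same estimates give $F(x)\le-\frac16+o(1)$.

Dividing $F$ by its cost yields $f\in\mathcal F_{l+1}$ with $\sigma_{i,b}\tilde f(x_{i,b})=\Omega(\alpha/P^2)$. This network ignores any padded coordinates.

*Step 4: the exponent.* By (2),
$$\sqrt n\,\alpha/P^2=k^{1/6}P^{-4}(m(N+1))^{-1/p}.$$
In setting (I), this is $\Omega(k^{1/6-1/50})$, which grows faster than $k^{1/7}=n^{\eta_l}$. In setting (F), it is $\Omega(K^{1/2-1/50}/\sqrt m)$, which grows faster than $K^{1/3}=k^{1/18}$. Since $n\le k^{2q^l}$ there, $k^{1/18}\ge n^{\eta_l}$. ∎

**Other Attacks in Setting (F).** Let $2<p\le\infty$, keep $\alpha$ and $\epsilon$ as in setting (F), and let $d_1$ be the number of coordinates outside the free block. Replace each free coordinate by $d_1$ coordinates, read through their sum divided by $\sqrt{d_1}$. The dimension becomes $d=d_1(1+m(N+1))$.

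The $\ell_p$ ball of radius $\alpha d_1^{-1/2}d^{1/p}$ contains the perturbations that write into the free block in Step 3. It lies in the Euclidean ball of radius $2\epsilon\le\tau$. These are the only properties of the ball used above, so (i) and (ii) hold for this attack in $\mathbb R^d$.

### A.6 Proof of Theorem 2

For $i=1,\dots,L$, take the dataset $\mathcal S_i$ of Theorem 1 for depth $i$, with size $n_i$ and radius $\epsilon_i$. Choose $n_1$ large, and let $n_{i+1}$ be the smallest available size with $n_{i+1}^{\eta_{i+1}}\ge n_i$. The available sizes form geometric progressions, so $n_L=n_1^{O(1)}$.

Pad the datasets to a common dimension and divide $\mathcal S_i$ by $\epsilon_i$. All attack radii are now $1$. Put $b_i=\sqrt{n_i}/\epsilon_i\in[1,n_i]$. The unnormalized ARC of $\mathcal S_i$ is:

- $O(b_i\log^{3/2}n_i)$ at depths up to $i$;
- at least $b_in_i^{\eta_i}$ at depth $i+1$;
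- at most $3b_i\sqrt{n_i}$ at every depth, since $|\tilde f|\le3/\epsilon_i$.

Let $b=\max_ib_i$, and repeat every point of $\mathcal S_i$ exactly $r_i=\lceil(b/b_i)^2\rceil$ times. By (4), this multiplies its unnormalized ARC by a factor between $\Omega(\sqrt{r_i})$ and $O(\sqrt{r_i\log n_i})$.

Let $\mathcal S$ be the union, which has size $n_1^{O(1)}$. Its unnormalized ARC lies between the maximum and the sum of those of its parts. At depth $l+1$ it is therefore $\Omega(b\,n_l^{\eta_l})$. At depth $l$ it is $O(b\,n_l^{\eta_l/2}\log^2n_L)$, because $n_i\le n_l^{\eta_l}$ for $i<l$. It is positive at every depth, since a network can output a multiple of the constant coordinate. The ratio is thus at least a fixed power of $|\mathcal S|$. ∎

### A.7 Proof of Theorem 3

Let $D(s,t)=|s|-\rho(t)+2\rho(t-s)$. Considering $t\le0$ and $t>0$ separately shows that
$$D(s,t)\ge|s-\rho(t)|,\qquad D(\rho(t),t)=0.$$

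Given $f\in\mathcal F_l$, add input blocks $h_1,\dots,h_{l-1}$, one for each hidden layer. Put $\lambda=\epsilon/(B+\epsilon)$ and $h_0=\lambda x$. Let $\nu_j=|W_l|\cdots|W_{j+1}|$, with entrywise absolute values. This is a nonnegative row vector with sum at most one. Applying $D$ entrywise, define
$$F(x,h)=W_lh_{l-1}+\sum_{j=1}^{l-1}\nu_j\,D(h_j,W_jh_{j-1}).$$
This is a two-layer network of cost $2+7(l-1)\le7l$.

Let $h_j^*$ be the activations of $f$ at input $\lambda x$, with $h_0^*=h_0$. Entrywise,
$$|h_j-h_j^*|\le|h_j-\rho(W_jh_{j-1})|+|W_j|\,|h_{j-1}-h_{j-1}^*|.$$
Iterating shows that the sum in $F$ is at least $|W_l(h_{l-1}-h_{l-1}^*)|$. Hence $F(x,h)\ge\lambda f(x)$, with equality at $h^*$.

If $\|x\|_\infty\le B+\epsilon$, then $\|h^*\|_\infty\le\epsilon$. The $\ell_\infty$ ball is a product, so $\tilde F=\lambda\tilde f$ on the padded points with label $1$.

Finitely many networks approximate the ARC arbitrarily well, so a finite padding suffices at each accuracy. This proves the first inequality with constant $7l/\lambda$ when all labels are $1$. By symmetry of the classes, it also holds when all labels are $-1$. Splitting a general dataset by label costs a factor of two, by (R1).

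For $l\ge2$, (N3) gives $\mathcal F_2\subset2^{l-2}\mathcal F_l$, and so $\Gamma_l(t)=O(t)$. For the lower bound, apply Theorem 1 with the largest available $n\le t^2$. Then $n=\Omega(t^2)$ and $B/\epsilon\le\sqrt n\le t$. Hence
$$\Gamma_l(t)=\Omega\big(t^{2/(7l+7)}/\log^{3/2}t\big)=\Omega\big(t^{1/(4l+4)}\big).\qquad∎$$

### A.8 Proof of Corollary 1

The ramp loss is $\phi_\gamma(t)=\min\{1,\rho(1-t/\gamma)\}$, and the robust loss is $\phi_\gamma(\tilde f)$. By symmetrization and (R2), the expected supremum of the robust gap is at most $2/\gamma$ times the expected ARC of the sample.

The largest multiplicity of a point in the sample has expectation $O(\log n)$. Applying (4) conditionally on the sample bounds its expected ARC by $O(\log n)\,\mathcal R_{\mathcal S}(\tilde{\mathcal F}_l)$. Theorem 1(i) now gives the bound for $\mathcal F_l$. The bound on the standard gap follows from symmetrization, (R2) and (R4).

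For $\mathcal F_{l+1}$, apply Theorem 1(ii) with sign $+1$ on the sampled points and $-1$ on the others. The resulting network has robust empirical risk zero. Its robust population risk is the fraction of unsampled points, whose expectation is $(1-1/n)^n\ge1/4$. ∎
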